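\documentclass[11pt, letterpaper]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{\textsc{The Hardness of Rational Inattention\\
under $\alpha$-Mutual Information Costs with $\alpha>1$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the difficulty of solving finite rational inattention problems when information is priced by $\alpha$-mutual information, as proposed by \citet{csaba}. For $\alpha\le1$ the problem is convex. We show that for every rational $\alpha>1$, even under a uniform prior, it is NP-hard to decide whether the decision maker acquires any information and coNP-hard to decide whether she learns the state with certainty. In the same range of $\alpha$, the modified Blahut--Arimoto algorithm with exact steps can lose almost the entire cost of full information, and a problem with $8k+4$ states can have $2^k-1$ jumps in its psychometric curve. The hard instances specify payoffs to polynomially many digits. Some such feature is needed: we find $\varepsilon$-optimal strategies in time polynomial in the input and in $1/\varepsilon$. Under the exponential time hypothesis a power of $1/\varepsilon$ cannot be avoided. Lastly, a smooth, efficiently computable, increasing transformation of the cost gives an NP-hard problem unless it is convex in the posterior separable version of the cost.
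\end{abstract}

\setlength{\parindent}{0pt}
\setlength{\parskip}{9pt}

\section{Introduction}

A model of attention is useful in applications to the extent that its predictions can be worked out. The Shannon model of \citet{sims} owes much of its success to this. Its solution is characterized by first-order conditions \citep{mm}, a list of inequalities identifies the actions that are considered \citep{cdl}, and a simple iteration finds the optimum. It is natural to ask how much of this survives when the cost function is generalized.

\citet{csaba} replaces mutual information by the $\alpha$-mutual information of \citet{sibson} and \citet{verdu}. The resulting model, $\alpha$-RI, keeps the invariance of the Shannon cost and allows richer responses to incentives. For $\alpha>1$ it also allows the decision maker (DM) to learn events with certainty. That paper gives first-order conditions, a test for consideration sets and an alternating minimization algorithm, and presents them as an efficient solution method for all $\alpha$. For $\alpha\le1$ the cost is convex in the experiment \citep[see][]{egi}, so the first-order conditions do characterize the optimum. For $\alpha>1$ their sufficiency is inferred from quasi-convexity of the cost. Quasi-convexity, however, is lost when expected utility is subtracted.

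In this paper we show that the gap cannot be closed by better conditions or by a better algorithm, under standard assumptions of complexity theory. We fix any rational $\alpha>1$ and consider problems given by an explicit table of payoffs. Our main result is that deciding whether the DM pays any attention at all is NP-hard. In a second family of problems she either learns the state perfectly or learns almost nothing, and it is NP-hard to tell which. Both families have uniform priors. Unless $\mathrm{NP}=\mathrm{coNP}$, no condition that can be verified in polynomial time is necessary and sufficient for optimality. Nor does it help to pass to the convex cost that generates the same values, because that cost is NP-hard to evaluate.

Two further results need no complexity assumption. The worst-case loss of the modified Blahut--Arimoto algorithm with exact steps is $\kappa\log|\A|$ up to an additive term that does not grow with the number $|\A|$ of actions, where $\kappa$ is the price of information. And the incentive-based psychometric curve of \citet{ccln}, which is continuous for $\alpha<1$, can have exponentially many jumps for $\alpha>1$.

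We then describe what remains possible. A strategy within $\varepsilon$ of the optimal value can be found by solving $O(1+\varepsilon^{-1/2}\log|\A|)$ concave programs. Accordingly, the hard instances involve exponentially small differences in value, although the differences in behavior are large. We also classify the smooth, efficiently computable, increasing transformations of $\alpha$-mutual information. The posterior separable transformation identified by \citet{csaba} marks the boundary: convex functions of it are tractable, and all others are NP-hard.

The closest mathematical antecedents concern optimization over polytopes. \citet{pv} show that quadratic programming with one negative eigenvalue is NP-hard, and \citet{matsui} shows the same for minimizing a product of two positive variables. Our encoding of formulas adapts Matsui's use of geometric weights and linearized products. Exponentially many breakpoints are familiar from parametric linear programming \citep{murty}. Our approximation scheme follows the idea of searching over a grid in the non-convex direction \citep{vavasis,ggr,ms}. The hardness results do not apply directly to rational inattention, where the feasible set is always a product of simplices, the cost is fixed, and a reduction can only choose the prior and the payoffs. Our main technical step shows that payoffs alone can impose the constraints of a polytope, up to a controlled error.

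Within information acquisition, \citet{ghwx} prove hardness results for principal--agent problems by way of concavification, and \citet{bv} prove that the information bottleneck is NP-hard. In the problems we study there is a single DM and the benefit of information is linear in the experiment. We know of no earlier hardness result for $\alpha$-RI. The $f$-information costs of \citet{bdp}, including the $\alpha$-divergence costs of \citet{ui}, are convex, and those papers obtain necessary and sufficient optimality conditions.

Section \ref{sec:foc} sets up the model and examines the algorithm. Section \ref{sec:weak} embeds quadratic programs in decision problems. Section \ref{sec:hard} contains the hardness results, Section \ref{sec:ipc} treats the psychometric curve, and Section \ref{sec:approx} covers approximation and transformed costs. Closing remarks are in Section \ref{sec:end}, and the longer proofs are in the appendices.

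\section{\texorpdfstring{$\alpha$}{alpha}-RI and Its First-Order Conditions}
\label{sec:foc}

A decision problem consists of a set $\Omega$ of $n$ states, a full-support prior $\mu$, a finite set of actions $\A$, and payoffs $u(a,\omega)$. As usual we identify signals with actions. An attention strategy is then an element $P\in\Delta(\A)^\Omega$, and we write $x_a:=P(a\mid\cdot)$ for the likelihood of action $a$. Expectation under the prior is $\E$, and $\|x\|_p:=(\E|x|^p)^{1/p}$. For a vector $x$, we write $|x|$ for its largest entry in absolute value.

Throughout, $\alpha>1$ is a fixed rational number and $\beta:=\alpha/(\alpha-1)$. Expected utility and $\alpha$-mutual information are
\begin{equation}
U(P)=\sum_a\E[u(a,\cdot)x_a],\qquad I_\alpha(P)=\beta\log F(P),\qquad\text{where } F(P):=\sum_a\|x_a\|_\alpha .
\end{equation}
The function $F$ is convex and posterior separable. Up to a constant factor it is the transformed cost of \citet[Section 3.1]{csaba}. From $\E x_a\le\|x_a\|_\alpha\le(\E x_a)^{1/\alpha}$ we get $1\le F\le|\A|^{1/\beta}$. Under a uniform prior the triangle inequality also gives $F\le T:=n^{1/\beta}$, with equality under full information.

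The DM maximizes $U-\kappa I_\alpha$. By rescaling payoffs we may take $\kappa=1/\beta$, so that her objective is
\begin{equation}
J(P):=U(P)-\log F(P).
\end{equation}
We denote its maximum by $J^*$.

In computational statements the prior and the payoffs are rational numbers written in binary. We use the following consequence of the ellipsoid method \citep[Section 4.3, applied to the truncated epigraph]{gls}. Let $f$ be a continuous convex function on a product of simplices, with $|f|\le R$, and suppose that an oracle evaluates $f$ at rational points to any requested accuracy. Then a point at which $f$ is within $\varepsilon$ of its minimum can be found in time polynomial in the dimension, $\log R$ and $\log(1/\varepsilon)$.

\subsection{Stationary Strategies}

Let $h(x):=x-1-\log x\ge0$. For any $\rho>0$,
\begin{equation}
J(P)=J^\rho(P)+h\big(\rho F(P)\big),\qquad\text{where } J^\rho(P):=U(P)-\rho F(P)+1+\log\rho .
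\label{eq:split}
\end{equation}
The function $J^\rho$ is concave. At $\rho=1/F(P)$ it has the same value and the same directional derivatives at $P$ as $J$.

\begin{definition}[Stationarity]
A strategy $P$ is stationary if it maximizes $J^\rho$ for $\rho=1/F(P)$.
\end{definition}

Equivalently, no feasible direction raises $J$ to first order. This is the content of the Karush--Kuhn--Tucker conditions, and it holds at every local maximum. A stationary strategy is a best response to the marginal price $\rho$ that it generates. Since that price falls as the DM learns more, there can be many stationary strategies.

\subsection{The Modified Blahut--Arimoto Algorithm}

The algorithm of \citet[Section 8]{csaba} starts from the uniform distribution $q^0$ on $\A$. It alternately maximizes
\begin{equation}
\Phi(P,q):=U(P)-\frac1\alpha\log\sum_a q(a)^{1-\alpha}\,\E x_a^\alpha
\end{equation}
over $P$ and over $q\in\Delta(\A)$, using the identity $J(P)=\max_q\Phi(P,q)$. If $q(a)=0$ then $x_a$ must vanish. We grant the algorithm exact maximization at each step.

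\begin{proposition}\label{prop:ba}
In every decision problem all iterates satisfy $J^*-J(P^t)\le\beta^{-1}\log|\A|$. For every $n\ge2$ there is a problem with $n$ equally likely states and $n+1$ actions in which every iterate is the fully informative strategy, this strategy is stationary, and
\[
J^*-J(P^t)\ge\beta^{-1}\log n-2 .
\]
\end{proposition}

Proof. Appendix \ref{app:ba}.

In the example, full information is worth $2$ and costs $\beta^{-1}\log n$, and the algorithm buys it however large $n$ is. The algorithm does converge to a stationary point, as Proposition 7 of \citet{csaba} asserts. That point is simply far from optimal. We now ask whether another method could do better.

\section{Weak Incentives and Quadratic Programs}
\label{sec:weak}

We show that $\alpha$-RI problems with small stakes reproduce non-convex quadratic programs. For later use we allow a more general cost $G(F)$. In this section $G$ is any three times continuously differentiable function on $[1,\infty)$ with
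\begin{equation}
G'>0,\qquad G(1)=0,\qquad G'(1)=1,\qquad G''(1)=-b<0 .
\label{eq:G}
\end{equation}
The $\alpha$-RI model is the case $G=\log$, $b=1$. When payoffs are multiplied by $\pi>0$ the objective is $J_\pi:=\pi U-G(F)$.

\begin{definition}[Program]
A program of size $M\ge m$ consists of a linear subspace $L\subseteq\mathbb R^m$ and vectors $c\in[1,M]^m$ and $d\in[1/2,M]^m$, such that $L$ contains a vector $y^\circ$ whose entries sum to one and are all at least $1/M$. Its feasible set and its objective with parameter $\tau\in[0,1]$ are
\[
Y:=\Big\{y\in L: y\ge0,\ \sum_j y_j\le1\Big\},\qquad Q_\tau(y):=(c\cdot y)^2+\tau\,c\cdot y-d\cdot y .
\]
\end{definition}

\subsection{From Programs to Decision Problems}

Given a program and a small number $\sigma>0$, we build a decision problem. There are $n=2m+2$ equally likely states $(i,+)$ and $(i,-)$, for $i=0,\dots,m$. There is a safe action $o$, and there are two risky actions $j^+$ and $j^-$ for each $j=1,\dots,m$.

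Let $\Pi$ be the matrix of the orthogonal projection onto $L^\perp$, so that $\sum_i\Pi_{ij}^2=\Pi_{jj}\le1$. Define vectors $g_a\in\mathbb R^\Omega$ by $g_o:=0$ and
\begin{equation}
g_{j^\pm}(i,+):=\Pi_{ij}\quad(i\ge1),\qquad g_{j^\pm}(0,+):=\pm\sqrt{c_j-\Pi_{jj}},\qquad g_{j^\pm}(i,-):=-g_{j^\pm}(i,+)\quad(i\ge0).
\end{equation}
Then $\E g_{j^\pm}=0$ and $\E g_{j^\pm}^2=2c_j/n$. Put
\begin{equation}
v_a:=1+\sigma g_a,\qquad w_a:=\left(\frac{v_a}{\|v_a\|_\alpha}\right)^{\alpha-1},\qquad \zeta:=\frac{(\alpha-1)\sigma^2}{n},\qquad \nu:=\frac{b\zeta^2}{2}.
\end{equation}
The safe action pays zero. The payoffs of the risky actions are any numbers satisfying
\begin{equation}
\big|u(j^\pm,\cdot)-(w_{j^\pm}-1-\nu d_j)\big|\le\sigma^5 .
\label{eq:payoffs}
\end{equation}
The tolerance lets us choose them rational.

The construction works as follows. At the marginal price $\rho=1$, action $a$ is best used with a likelihood proportional to $v_a$, and at that likelihood its payoff just covers its cost, up to the small charge $\nu d_j$. Let $y_j$ be the probability of choosing $j^+$ or $j^-$. Likelihoods must sum to one in each state, which forces $y\in L$. The two states with $i=0$ adjust the cost of each action so that $F\approx1+\zeta\,c\cdot y$. The DM is therefore indifferent over all of $Y$ up to terms of order $\sigma^4$. At that order the concavity of $G$ rewards her with $\nu(c\cdot y)^2$.

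For a strategy $P$ write $y_j(P):=\E x_{j^+}+\E x_{j^-}$ and $s(P):=\sum_jy_j(P)$. From here on, $O(X)$ denotes a quantity of absolute value at most $CM^CX$, and ``$\sigma$ is small'' means $\sigma\le1/(CM^C)$. The constant $C$ depends only on $\alpha$ and $G$, and may change from line to line.

\begin{proposition}\label{prop:embed}
Let $\sigma$ be small, let $\tau\in[0,1]$, and put $\pi=1+b\zeta\tau/2$.
\begin{itemize}
\item[(i)] For every $y\in Y$ there is a strategy $P$ with $y(P)=y$,
\[
J_\pi(P)=\nu\big(Q_\tau(y)+O(\sigma)\big)\quad\text{and}\quad U(P)=\zeta\big(c\cdot y+O(\sigma)\big).
\]
\item[(ii)] For every strategy $P$ with $J_\pi(P)\ge0$ there is $y\in Y$ with $|y-y(P)|=O(\sigma)$,
\[
J_\pi(P)\le\nu\big(Q_\tau(y)+O(\sigma)\big)\quad\text{and}\quad U(P)=\zeta\big(c\cdot y+O(\sigma)\big).
\]
\item[(iii)] There is $s_0\ge1/(CM^C)$, independent of $\sigma$, such that $J_1(P)<0$ whenever $0<s(P)\le s_0$.
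\end{itemize}
Suppose that we add to the menu further actions $e$ with $|u(e,\cdot)|\le M$ and
\begin{equation}
\E\big[(1+u(e,\cdot))x\big]\le(1-1/M)\|x\|_\alpha\qquad\text{for all }x\ge0 .
\label{eq:extra}
\end{equation}
Then (ii) continues to hold for strategies with $F(P)\le1+\sigma^{1/3}$.
\end{proposition}

Proof. Appendix \ref{app:embed}.

\subsection{From Formulas to Programs}
\label{sub:formula}

Consider a Boolean formula in conjunctive normal form with $k\ge1$ variables and $N\ge0$ clauses of three literals each. Deciding whether such a formula is satisfiable is NP-complete. For $(z,p)\in\mathbb R^k\times\mathbb R^k$ define
\begin{equation}
t:=3\sum_{i}4^{-i}z_i,\qquad r_i:=3\sum_{j>i}4^{i-j}z_j,\qquad \ell:=\sum_i16^{-i}(9z_i+6p_i),\qquad W:=\ell-t^2 .
\end{equation}
A literal has value $z_i$, or $1-z_i$ if it is negated. Let $A(z,p)$ be the vector of the following $m=4k+N+1$ affine functions:
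\begin{itemize}
\item for each $i$, the four functions $z_i$, \ $1-z_i$, \ $p_i$ \ and \ $1+p_i-z_i-r_i$;
\item for each clause, the sum of the values of its literals minus one;
\item $2m$ minus the sum of all the preceding functions.
\end{itemize}
Let $X:=\{(z,p):A(z,p)\ge0\}$ and $\Delta:=16^{-k}/3$. The constraints on $p_i$ are the lower bounds of \citet{mccormick} for the product $z_ir_i$.

\begin{lemma}\label{lem:sat}
On $X$ we have $W\ge3\sum_i16^{-i}z_i(1-z_i)\ge0$. Every satisfying assignment $z\in\{0,1\}^k$ extends to a point of $X$ with $W=0$. If there is no satisfying assignment, then $W\ge2\Delta$ on $X$.
\end{lemma}

Proof. Expanding the square gives $t^2=\sum_i16^{-i}(9z_i^2+6z_ir_i)$. Hence
\[
W=\sum_i16^{-i}\big(9z_i(1-z_i)-6(z_ir_i-p_i)\big).
\]
On $X$ both $z_i$ and $r_i$ lie in $[0,1]$, and $z_ir_i-p_i\le\min\{z_ir_i,\,(1-z_i)(1-r_i)\}$. The minimum is at most the average of its two terms with weights $1-z_i$ and $z_i$, which equals $z_i(1-z_i)$. This proves the first claim.

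For a satisfying assignment take $p_i=z_ir_i$. Then $W=0$, and the first $m-1$ entries of $A$ lie in $[0,2]$, so the last is positive.

Finally, suppose that the formula is unsatisfiable, take $(z,p)\in X$, and round $z$ to a nearest Boolean vector. Some clause is violated, so its three literals have values at most $1/2$ at $z$. These values sum to at least one, so one of them lies in $[1/3,1/2]$. The corresponding variable has $z_i(1-z_i)\ge2/9$, which gives $W\ge2\Delta$. \qed

Let $L$ be the linear span of the vectors $\bar y=A(z,p)/(2m)$, as $(z,p)$ ranges over $\mathbb R^{2k}$. These vectors form an affine subspace on which entries sum to one. Therefore
\[
Y=\{s\bar y:\ 0\le s\le1,\ \bar y=A(z,p)/(2m),\ (z,p)\in X\}.
\]
The point with all $z_i=1/2$ and all $p_i=1$ gives a vector $y^\circ$ with entries at least $1/(4m)$.

Each $z_i$ and each $p_i$ is $2m$ times an entry of $\bar y$. So $t$ and $\ell$ are linear forms in $\bar y$ with nonnegative coefficients. Given $\gamma\in[1/2,1]$ and $\eta\in[0,1]$, let $c_j$ be $1$ plus the $j$th coefficient of $t$, and let $d_j$ be $\gamma$ plus the $j$th coefficient of $2t+(1+\eta)\ell$. This is a program of size $M$ for any $M\ge7m$. It satisfies $c\cdot\bar y=1+t$ and
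\begin{equation}
Q_\tau(\bar y)=1-\gamma+\tau(1+t)-\eta t^2-(1+\eta)W,\qquad Q_\tau(s\bar y)\le sQ_\tau(\bar y)\quad(0\le s\le1).
\label{eq:Q}
\end{equation}
The inequality holds because $Q_\tau$ is convex and vanishes at zero.

\section{Consideration Sets and Learning with Certainty}
\label{sec:hard}

The simplest question about a consideration set is whether it consists of the ex ante best action alone. In the Shannon model one inequality per action settles it \citep{cdl}. For $\alpha>1$ it is as hard as satisfiability.

\begin{proposition}\label{prop:ignore}
For every rational $\alpha>1$ there is a polynomial-time algorithm that turns a formula with $k$ variables into a decision problem with a uniform prior and payoffs in $[-1,1]$, having the following properties. An action $o$ is uniquely optimal ex ante, and always choosing $o$ is a strict local maximum of $J$. Moreover:
\begin{itemize}
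\item if the formula is unsatisfiable, always choosing $o$ is the unique optimal strategy;
\item if it is satisfiable, every optimal strategy is informative and chooses $o$ with probability at most $2^{-k}$.
\end{itemize}
In particular, it is NP-hard to decide whether the DM optimally acquires information.
\end{proposition}

Proof. Appendix \ref{app:ignore}.

The uninformative strategy is stationary in both cases, so the first-order test for consideration sets cannot tell them apart. Adding further conditions is no remedy. Suppose that optimality were characterized by conditions that can be checked in polynomial time, possibly with the help of multipliers or other auxiliary variables of polynomial length. Those variables would certify unsatisfiability, and NP would equal coNP. The proposition also shows that it is NP-hard to predict optimal unconditional choice probabilities to within $1/3$.

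\subsection{Learning with Certainty}

Proposition 5 of \citet{csaba} shows that for $\alpha>1$ and distinct payoffs, high enough stakes lead the DM to learn her best action with certainty. Whether she does so at given stakes is hard to determine, even when the only alternative is that she learns almost nothing.

\begin{proposition}\label{prop:certain}
For every rational $\alpha>1$ there is a polynomial-time algorithm that turns a formula with $k$ variables into a decision problem with $n$ equally likely states, such that:
\begin{itemize}
\item if the formula is unsatisfiable, the unique optimal strategy reveals the state, so that $I_\alpha=\log n$;
\item if it is satisfiable, every optimal strategy has $I_\alpha\le2^{-k}$.
\end{itemize}
In particular, it is coNP-hard to decide whether the DM optimally learns the state with certainty.
\end{proposition}

Proof. Appendix \ref{app:certain}.

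\subsection{The Convexified Cost}

Convexity of information costs is without loss of generality for revealed preference \citep{cd,ddmo}. One might therefore hope to replace the cost by its convex envelope and solve a convex program. The difficulty then moves into the cost function itself.

\begin{proposition}\label{prop:envelope}
Let $\widehat K$ be the largest convex function on $\Delta(\A)^\Omega$ that lies below $\log F$. Then $\max(U-\widehat K)=J^*$ for all payoffs. For every rational $\alpha>1$, evaluating $\widehat K$ to within $\varepsilon$, with $\varepsilon$ written in binary, is NP-hard under Turing reductions, even for uniform priors.
\end{proposition}

Proof. The affine function $U-J^*$ lies below $\log F$. Hence $U-J^*\le\widehat K\le\log F$, which gives the first claim. The function $\widehat K$ takes values in $[0,\log|\A|]$, and it is continuous because it is the convex envelope of a continuous function on a polytope. With an oracle for $\widehat K$, the ellipsoid method computes $J^*$ to polynomially many digits in polynomial time. By \eqref{eq:gap} in Appendix \ref{app:ignore}, this decides satisfiability. \qed

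\section{The Incentive-based Psychometric Curve}
\label{sec:ipc}

Let $P^*_\pi$ be an optimal strategy when all payoffs are multiplied by $\pi>0$. The incentive-based psychometric curve of \citet{ccln} is the map $\pi\mapsto U(P_\pi^*)$.

For $\alpha<1$ this curve is continuous. In that range $F$ is concave and the cost is a decreasing, strictly convex function of $F$. Two optimal strategies with different values of $F$ would thus be beaten by their average. So all optimal strategies have the same expected utility, and continuity follows from the maximum theorem. The picture changes as soon as $\alpha$ exceeds one.

\begin{proposition}\label{prop:jumps}
For every rational $\alpha>1$ and every $k\ge1$ there are a decision problem with $8k+4$ equally likely states and $8k+3$ actions, and an interval of incentive levels, such that:
\begin{itemize}
\item at every $\pi$ in the interval, the objective has at least $2^k$ local maxima with distinct expected utilities;
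\item for every selection of optimal strategies, the psychometric curve has at least $2^k-1$ discontinuities in the interval.
\end{itemize}
Each payoff has at most $Ck$ binary digits, where $C$ depends only on $\alpha$.
\end{proposition}

Proof. Appendix \ref{app:jumps}.

As incentives rise, the DM in this example passes through all $2^k$ Boolean vectors in the order of their binary values. Each step is a jump from one local maximum to another. A method that follows the solution jump by jump therefore takes exponential time, whether or not $\mathrm P=\mathrm{NP}$.

\section{Approximation and Transformed Costs}
\label{sec:approx}

\subsection{Nearly Optimal Strategies}

By \eqref{eq:split}, all of the non-convexity lies in the choice of the single number $\rho$. Searching over it gives a method with a global guarantee. For the accompanying lower bound we use the exponential time hypothesis \citep{ip}. It states that, for some $\delta_0>0$, no algorithm decides formulas with $k$ variables and three literals per clause in time $2^{\delta_0k}$ times a polynomial in their length.

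\begin{proposition}\label{prop:approx}
Fix a rational $\alpha>1$.
\begin{itemize}
\item[(i)] For $\varepsilon\in(0,1)$, a strategy with $J(P)\ge J^*-\varepsilon$ can be found by approximately solving $1+\lceil\beta^{-1}\varepsilon^{-1/2}\log|\A|\rceil$ concave programs. The running time is $\varepsilon^{-1/2}$ times a polynomial in the input length and $\log(1/\varepsilon)$.
\item[(ii)] Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $J^*$ to within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Under the exponential time hypothesis there is $\delta>0$ such that none does so in time $\varepsilon^{-\delta}$ times a polynomial in the input length.
\end{itemize}
\end{proposition}

Proof. (i) Let $\rho_i=\exp(-i\sqrt\varepsilon)$ for $i=0,\dots,\lceil\beta^{-1}\varepsilon^{-1/2}\log|\A|\rceil$. Use the ellipsoid method to find $P_i$ that maximizes $J^{\rho_i}$ to within $\varepsilon/4$. Let $P^*$ be optimal. Since $1\le F(P^*)\le|\A|^{1/\beta}$, some $i$ has $\rho_iF(P^*)=e^{-x}$ with $0\le x\le\sqrt\varepsilon$. As $h(e^{-x})\le x^2/2$, identity \eqref{eq:split} gives
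\[
J(P_i)\ge J^{\rho_i}(P_i)\ge J^{\rho_i}(P^*)-\varepsilon/4\ge J^*-3\varepsilon/4 .
\]
Evaluate each $J(P_i)$ to within $\varepsilon/8$ and return the best.

(ii) By \eqref{eq:gap}, satisfiability is decided by computing $J^*$ to within a tolerance $\varepsilon$ that is $2^{-36k}$ divided by a polynomial in the length of the formula. Both claims follow, with $\delta=\delta_0/36$. \qed

\subsection{Transformations of the Cost}

Every increasing transformation of $I_\alpha$ ranks experiments in the same way and preserves invariance. We can write any such cost as $G(F)$. Call $G\colon[1,\infty)\to\mathbb R$ \textit{regular} if it is three times continuously differentiable, $G'>0$ on $(1,\infty)$, and $G$, $G'$ and $G''$ can be evaluated at a rational $x$ to $j$ digits in time polynomial in $x$, its length and $j$. Here we do not impose the normalization \eqref{eq:G}.

\begin{proposition}\label{prop:dichotomy}
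Fix a rational $\alpha>1$ and a regular $G$. Consider the problem of computing $\max_P\,[U(P)-G(F(P))]$ to within $\varepsilon$, given a decision problem and a tolerance $\varepsilon$ written in binary. If $G$ is convex, this can be done in polynomial time. If $G$ is not convex, it is NP-hard.
\end{proposition}

Proof. Appendix \ref{app:dichotomy}.

The posterior separable cost $F$ is thus on the boundary of tractability. For $\alpha>1$ the corresponding cost in \citet{ui} is a positive multiple of $F^\alpha-1$, which lies on the tractable side. An increasing convex $G$ grows at least linearly. So, unless $\mathrm P=\mathrm{NP}$, a tractable regular cost must grow at least as fast as a multiple of $\exp(I_\alpha/\beta)$. In particular, every positive integer power of $I_\alpha$ gives an NP-hard problem.

\section{Conclusion}
\label{sec:end}

For rational $\alpha>1$, the range in which the $\alpha$-RI model permits learning with certainty, its most basic predictions are computationally hard. First-order conditions cannot be completed to an efficiently verifiable characterization unless $\mathrm{NP}=\mathrm{coNP}$, and the psychometric curve can have exponentially many jumps. Applied work can still obtain nearly optimal strategies by searching over the marginal price of information, or can use a convex function of the posterior separable cost. We have not determined the best exponent of $1/\varepsilon$, which under the exponential time hypothesis is positive and at most $1/2$. Nor do we know whether exact predictions remain hard when payoffs are small integers.

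\appendix

\section{Proof of Proposition \ref{prop:ba}}
\label{app:ba}

Each step weakly raises $\Phi$, so $J(P^t)\ge\Phi(P^1,q^0)\ge\Phi(P^*,q^0)$ for an optimal $P^*$. Put $Z(P):=\sum_a\E x_a^\alpha$, and note that $|\A|^{1-\alpha}\le Z\le1$. Then
\[
\Phi(P^*,q^0)=U(P^*)-\beta^{-1}\log|\A|-\alpha^{-1}\log Z(P^*)\ge J^*-\beta^{-1}\log|\A| .
\]

For the example, take a safe action that pays zero and, for each state $\omega$, a guess that pays $2$ in $\omega$ and $-R$ elsewhere. Here $R\ge(n+1)^{\alpha-1}$ is an integer. Suppose that $q$ is uniform, either on all actions or on the guesses. The next iterate then maximizes $U-\alpha^{-1}\log Z$ over the strategies that use only actions in the support of $q$.

Moving probability $\varepsilon$ in one state from a wrong guess to the right one raises $U$ by $(2+R)\varepsilon/n$. It raises $Z$ by at most $\alpha\varepsilon/n$, and hence $\alpha^{-1}\log Z$ by at most $R\varepsilon/n$. So the maximizer makes no wrong guesses.

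Let $s$ be the probability of the safe action. At most two actions are used in each state, so convexity gives $Z\ge\max\{(1-s)^\alpha,2^{1-\alpha}\}$. Therefore
\[
U-\alpha^{-1}\log Z\le2-2s+\min\{-\log(1-s),\log2\}\le2-2s+2s\log2 .
\]
Full information attains the value $2$, so it is the unique maximizer. The $q$ that maximizes $\Phi$ for it is uniform on the guesses. By induction, every iterate is fully informative. Its value is $2-\log T$, whereas the safe action guarantees $J^*\ge0$.

It remains to check stationarity. For $x\ge0$ we have $\|x\|_\alpha\ge Tx(\omega)/n$ in each state $\omega$. So with $\rho=1/T$, every action satisfies $\E[u(a,\cdot)x]-\rho\|x\|_\alpha\le\E x$. Summing over actions gives $U-\rho F\le1$, and full information attains this bound. \qed

\section{Proof of Proposition \ref{prop:embed}}
\label{app:embed}

We begin with a quantitative form of H\"older's inequality.

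\begin{lemma}\label{lem:holder}
Let the prior be uniform on $n\ge2$ states. Suppose that $\E v=1$ and $1/2\le v\le3/2$, and put $w=(v/\|v\|_\alpha)^{\alpha-1}$. For every $x\ge0$ with $\E x=1$,
\[
\|x\|_\alpha-\E[wx]\ge\frac{\alpha-1}{64\cdot7^\alpha n^2}\,|x-v|^2 .
\]
\end{lemma}

Proof. Let $\xi=x-v$, so that $\E\xi=0$ and $|\xi|\le n$. Put $v_\lambda=v+\lambda\xi$ and $f(\lambda)=\|v_\lambda\|_\alpha-\E[wv_\lambda]$. The function $f$ is convex on $[0,1]$, and $f(0)=f'(0)=0$.

For $\lambda\le\lambda_0:=1/(4n)$ the entries of $v_\lambda$ lie in $[1/4,7/4]$, and differentiation gives
\[
f''(\lambda)=(\alpha-1)\,\|v_\lambda\|_\alpha\operatorname{Var}(\xi/v_\lambda).
\]
The variance is taken under the distribution proportional to $v_\lambda^\alpha$, which gives each state probability at least $7^{-\alpha}/n$. Since $\E\xi=0$, the largest and smallest entries of $\xi/v_\lambda$ differ by at least $|\xi|/2$. So the variance is at least $7^{-\alpha}|\xi|^2/(8n)$. Also $\|v_\lambda\|_\alpha\ge1$. By convexity,
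\[
f(1)\ge\frac{f(\lambda_0)}{\lambda_0}\ge\frac{\lambda_0}{2}\cdot\frac{(\alpha-1)|\xi|^2}{8\cdot7^\alpha n},
\]
which is the claim. \qed

\subsection{An Identity for the Objective}

Call $o$ and the $j^\pm$ the original actions. For small $\sigma$, Lemma \ref{lem:holder} applies to each of their vectors $v_a$. Moreover $|w_a-1|=O(\sigma)$, $\|w_a\|_\beta=1$ and $\E[w_av_a]=\|v_a\|_\alpha$. A Taylor expansion gives
\begin{equation}
\|v_{j^\pm}\|_\alpha=1+\tfrac{\alpha-1}{2}\sigma^2\,\E g_{j^\pm}^2+O(\sigma^3)=1+\zeta c_j+O(\sigma^3).
\label{eq:taylor}
\end{equation}
Since $n\le2M+2$, we have $\sigma^2=O(\zeta)$ and $\sigma^4=O(\nu)$. It therefore suffices to bound errors in $U$ by $O(\sigma^3)$ and errors in $J_\pi$ by $O(\sigma^5)$.

For an additional action $e$, put $w_e:=1+u(e,\cdot)$. Given a strategy $P$, abbreviate $s=s(P)$ and $\bar x_a=\E x_a$, and define
\[
D:=\sum_a\big(\|x_a\|_\alpha-\E[w_ax_a]\big),\qquad S:=\sum_a\E[(w_a-1)x_a].
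\]
Every term of $D$ is nonnegative, by H\"older's inequality or by \eqref{eq:extra}. From $\sum_ax_a=1$ and \eqref{eq:payoffs},
\begin{equation}
F-1=D+S,\qquad U=S-\nu\,d\cdot y(P)+O(\sigma^5s).
\label{eq:FU}
\end{equation}
Let $\psi(F):=F-1-G(F)$. By \eqref{eq:G}, $\psi(F)=\frac b2(F-1)^2+O((F-1)^3)$ for $1\le F\le2$. Combining the two parts of \eqref{eq:FU},
\begin{equation}
J_\pi(P)=\psi(F)-D-\nu\,d\cdot y(P)+(\pi-1)U+O(\sigma^5s).
\label{eq:master}
\end{equation}

\subsection{Part (i)}

Given $y\in Y$, set $x_{j^\pm}=\frac12y_jv_{j^\pm}$ and $x_o=1-\sum_jy_j$. These likelihoods sum to one. In the states with $i\ge1$ this is because $\Pi y=0$, and in the states with $i=0$ it is because $g_{j^+}$ and $g_{j^-}$ cancel.

Here $D=0$. By \eqref{eq:taylor} and \eqref{eq:FU}, both $F-1$ and $U$ equal $\zeta\,c\cdot y+O(\sigma^3)$. Hence $\psi(F)=\nu(c\cdot y)^2+O(\sigma^5)$ and $(\pi-1)U=\nu\tau\,c\cdot y+O(\sigma^5)$. Now \eqref{eq:master} gives (i).

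\subsection{Parts (ii) and (iii)}

Let $J_\pi(P)\ge0$. If there are no additional actions, all payoffs are $O(\sigma)$. Then $G(F)\le\pi U=O(\sigma)$, and \eqref{eq:G} gives $F-1=O(\sigma)$. So with or without additional actions we have $F\le1+\sigma^{1/3}$. Also $\pi U\ge G(F)\ge0$. By \eqref{eq:FU} it follows that $S\ge-O(\sigma^5)$ and $D=O(\sigma^{1/3})$.

Apply Lemma \ref{lem:holder} to $x_a/\bar x_a$ for each original action that is used. This gives $\sum_a\bar x_a|x_a/\bar x_a-v_a|^2=O(D)$. For the additional actions, \eqref{eq:extra} gives $\sum_e\bar x_e\le MD$. By the Cauchy--Schwarz inequality and the bound $|x_e|\le n\bar x_e$,
\begin{equation}
\sum_{a\text{ original}}|x_a-\bar x_av_a|=O(\sqrt D),\qquad\sum_{e\text{ additional}}|x_e|=O(D).
\label{eq:close}
\end{equation}
For original actions $\E[(w_a-1)v_a]=\|v_a\|_\alpha-1$ and $|w_a-1|=O(\sigma)$. So \eqref{eq:taylor} and \eqref{eq:close} yield
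\begin{equation}
S=\zeta\,c\cdot y(P)+O\big(\sigma^3s+\sigma\sqrt D+D\big).
\label{eq:S}
\end{equation}
By \eqref{eq:FU} the same estimate holds for $F-1$. Consequently,
\[
\psi(F)=O(\sigma^4s^2+\sigma^2D+D^2),\qquad(\pi-1)U=O(\tau\sigma^4+\sigma^2D).
\]
Because $D=O(\sigma^{1/3})$ and $\sigma$ is small, the terms containing $D$ add up to at most $D/2$. Substituting in \eqref{eq:master} and using $d_j\ge1/2$,
\begin{equation}
0\le J_\pi(P)\le-\frac D2-\frac{\nu s}{2}+O(\sigma^4s^2+\sigma^5s+\tau\sigma^4).
\label{eq:key}
\end{equation}

If $\tau=0$ and $s>0$, dividing \eqref{eq:key} by $\nu s$ gives $1/2\le O(s+\sigma)$. For small $\sigma$ this bounds $s$ below by some $1/(CM^C)$, which proves (iii).

For any $\tau$, \eqref{eq:key} gives $D=O(\sigma^4)$. By \eqref{eq:FU} and \eqref{eq:S}, both $F-1$ and $U$ then equal $\zeta\,c\cdot y(P)+O(\sigma^3)$. Dropping the term $-D$ from \eqref{eq:master}, we get
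\[
J_\pi(P)\le\nu Q_\tau(y(P))+O(\sigma^5).
\]

It remains to move $y(P)$ into $Y$. The likelihoods sum to one, and so do the probabilities $\bar x_a$. Hence, by \eqref{eq:close},
\[
\sigma\sum_{a\text{ original}}\bar x_ag_a=\sum_{a\text{ original}}(\bar x_av_a-x_a)+\sum_{e\text{ additional}}(\bar x_e-x_e)=O(\sigma^2).
\]
Reading this in the states $(i,+)$ with $i\ge1$ shows that $|\Pi y(P)|=O(\sigma)$. The vector
\[
y':=y(P)-\Pi y(P)+M\,|\Pi y(P)|\,y^\circ
\]
belongs to $L$, is nonnegative, and is within $O(\sigma)$ of $y(P)$. So $y:=y'/\max\{1,\sum_jy'_j\}$ belongs to $Y$ and is also within $O(\sigma)$ of $y(P)$. Replacing $y(P)$ by $y$ changes $Q_\tau$ and $c\cdot y$ by $O(\sigma)$. This proves (ii). \qed

\section{Proof of Proposition \ref{prop:ignore}}
\label{app:ignore}

The argument applies to any $G$ satisfying \eqref{eq:G}, provided that $b$ can be computed to $j$ digits in time polynomial in $j$.

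Take the program of Section \ref{sub:formula} with $\gamma=1-\Delta$ and $\eta=0$, and set $\tau=0$. By \eqref{eq:Q},
\[
Q_0(\bar y)=\Delta-W,\qquad Q_0(s\bar y)\le s(\Delta-W).
\]
Let $M=\max\{7m,M_0\}$, where the constant $M_0$ depends only on $\alpha$ and is fixed in Appendix \ref{app:certain}. Let $\sigma$ be the largest power of $1/2$ that does not exceed $\Delta^2/(C_1M^{C_1})$. Here $C_1$ is a constant that is large relative to those in Proposition \ref{prop:embed}.

The matrix $\Pi$ is rational and is found by Gaussian elimination. The payoffs \eqref{eq:payoffs} require square roots and fixed rational powers, to a number of digits proportional to $k+\log M$. So the decision problem can be written down in polynomial time. Its payoffs are $O(\sigma)$ and hence lie in $[-1,1]$.

Since $\E w_a\le\|w_a\|_\beta=1$, each risky action has expected payoff at most $-\nu/2+\sigma^5<0$. So $o$ is uniquely optimal ex ante, and no uninformative strategy has a positive value. Always choosing $o$ has value zero, and it is a strict local maximum by Proposition \ref{prop:embed}(iii).

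Let $P$ be optimal. Then $J(P)\ge0$, so Proposition \ref{prop:embed}(ii) provides $y=s\bar y\in Y$ with $s=s(P)+O(\sigma)$.

\textbf{Case 1.} The formula is unsatisfiable. By Lemma \ref{lem:sat},
\[
0\le J(P)/\nu\le-s\Delta+O(\sigma).
\]
Hence $s(P)=O(\sigma/\Delta)$, which is at most $s_0$ by the choice of $C_1$. Proposition \ref{prop:embed}(iii) then forces $s(P)=0$.

\textbf{Case 2.} The formula is satisfiable. By Lemma \ref{lem:sat} and Proposition \ref{prop:embed}(i) and (ii),
\[
\Delta-O(\sigma)\le J(P)/\nu\le s\Delta+O(\sigma).
\]
So $J(P)>0$ and $P$ is informative. The probability of $o$ is $1-s(P)=O(\sigma/\Delta)$, which is at most $\Delta\le2^{-k}$.

The two cases also give a gap in values, which we use elsewhere:
\begin{equation}
J^*=0\ \text{ if the formula is unsatisfiable},\qquad J^*\ge\tfrac34\nu\Delta\ \text{ if it is satisfiable}.
\label{eq:gap}
\end{equation}
By the choice of $\sigma$, we have $\nu\Delta\ge\Delta^9/(CM^C)\ge2^{-36k}/(C'M^{C'})$ for constants $C$ and $C'$. \qed

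\section{Proof of Proposition \ref{prop:certain}}
\label{app:certain}

Start from the problem of Appendix \ref{app:ignore} with $G=\log$. For each state $\omega$, add a guess $e_\omega$ that pays $H$ in $\omega$ and $-1$ elsewhere. Choose $H$ rational, with
\[
\theta:=H-\log T\in[\nu\Delta/4,\ \nu\Delta/2].
\]
Always guessing correctly has value $\theta>0$.

For $x\ge0$ we have $\|x\|_\alpha\ge Tx(\omega)/n$, and so
\[
\E\big[(1+u(e_\omega,\cdot))x\big]\le\frac{1+\log T+\theta}{T}\,\|x\|_\alpha .
\]
The function $(1+\log T)/T$ is decreasing for $T\ge1$ and equals one at $T=1$. Since $T\ge4^{1/\beta}$, it is at most $1-2/M_0$ for some $M_0$ depending only on $\alpha$. For small $\sigma$ we have $\theta\le1/M$ and $H\le M$. The guesses therefore qualify as additional actions in Proposition \ref{prop:embed}.

Let $P$ be optimal, put $\rho=1/F(P)\le1$, and let $\phi$ be the probability of a correct guess. For a guess,
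\[
\E[u(e_\omega,\cdot)x]-\rho\|x\|_\alpha\le(H-\rho T)\frac{x(\omega)}n-\rho\sum_{\omega'\ne\omega}\frac{x(\omega')}n .
\]
For an original action the same expression is at most $(O(\sigma)-\rho)\,\E x$. Summing over actions and using \eqref{eq:split},
\[
\theta\le J(P)=J^\rho(P)\le\phi\,\big(\theta-h(\rho T)\big)+(1-\phi)\big(O(\sigma)-h(\rho)\big).
\]
Since $h\ge0$, either $\phi=1$ or $h(\rho)=O(\sigma)$. In the latter case $h(\rho)\ge(1-\rho)^2/2$ gives $F(P)-1=O(\sqrt\sigma)$. We conclude that
\begin{equation}
\phi=1\qquad\text{or}\qquad F(P)\le1+\sigma^{1/3}.
\label{eq:alt}
\end{equation}

Suppose that the formula is unsatisfiable. Then $Q_0\le0$ on $Y$. In the second case of \eqref{eq:alt}, Proposition \ref{prop:embed}(ii) would give $J(P)\le\nu\,O(\sigma)<\theta$, a contradiction. So $\phi=1$.

Suppose that it is satisfiable. By \eqref{eq:gap}, the original actions already achieve a value above $\theta$. So $\phi<1$, and \eqref{eq:alt} gives $I_\alpha(P)\le\beta\sigma^{1/3}\le2^{-k}$. \qed

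\section{Proof of Proposition \ref{prop:jumps}}
\label{app:jumps}

Use the program of Section \ref{sub:formula} with no clauses, so that $m=4k+1$. Take
\[
M=7m,\qquad\gamma=\frac12,\qquad\eta=\frac{16^{-k}}{24k}.
\]
Let $\sigma$ be the largest power of $1/2$ not exceeding $\eta^2/(C_1M^{C_1})$, for a large constant $C_1$. Round the payoffs to multiples of $\sigma^5$. The decision problem then has the stated size.

We consider $\pi=1+\zeta\tau/2$ for $\tau\in[0,2\eta]$. Completing the square in \eqref{eq:Q},
\begin{equation}
Q_\tau(\bar y)=\bar Q_\tau-\eta\Big(t-\frac\tau{2\eta}\Big)^2-(1+\eta)W,\qquad\text{where }\bar Q_\tau:=\frac12+\tau+\frac{\tau^2}{4\eta}.
\label{eq:square}
\end{equation}
Let $\mathcal T\subset[0,1]$ be the set of values of $t$ at Boolean vectors $z$. It has $2^k$ points, and they are at least $3\cdot4^{-k}$ apart. So the closed intervals $B(t^*)$ of radius $4^{-k}$ around the points $t^*\in\mathcal T$ are disjoint.

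Call a strategy \textit{good} if $J_\pi(P)\ge\nu(\bar Q_\tau-3\eta/2)$. By Lemma \ref{lem:sat} and Proposition \ref{prop:embed}(i), for each $t^*\in\mathcal T$ there is a strategy with
\begin{equation}
J_\pi(P)/\nu=\bar Q_\tau-\eta\Big(t^*-\frac\tau{2\eta}\Big)^2+O(\sigma),\qquad U(P)/\zeta-1=t^*+O(\sigma).
\label{eq:vertex}
\end{equation}
This strategy is good, and it has $U(P)/\zeta-1\in B(t^*)$. In particular, all optimal strategies are good.

Next we show that every good strategy has $U(P)/\zeta-1$ in one of the intervals. Let $y=s\bar y$ be given by Proposition \ref{prop:embed}(ii). Then
\[
0<\bar Q_\tau-2\eta\le Q_\tau(y)\le sQ_\tau(\bar y).
\]
Together with \eqref{eq:square} and $\bar Q_\tau\ge1/2$, this gives $s\ge1-4\eta$ and $W\le2\eta$. Round $z$ to a nearest Boolean vector. By the Cauchy--Schwarz inequality and Lemma \ref{lem:sat}, this changes $t$ by at most
\[
3\sum_i4^{-i}\min\{z_i,1-z_i\}\le\Big(9k\sum_i16^{-i}z_i(1-z_i)\Big)^{1/2}\le\sqrt{3kW}\le\tfrac12\,4^{-k}.
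\]
Moreover $U(P)/\zeta=s(1+t)+O(\sigma)$, so
\begin{equation}
|U(P)/\zeta-1-t|\le8\eta+O(\sigma)\le\tfrac14\,4^{-k}.
\label{eq:Ut}
\end{equation}
Hence $U(P)/\zeta-1$ lies in one of the intervals.

\textbf{Local maxima.} Fix $\tau$. The good strategies split into $2^k$ nonempty, disjoint, compact sets, one for each interval. Take a maximizer of $J_\pi$ on one of these sets. A nearby strategy either belongs to the same set, or is not good and so has a lower value. The maximizer is therefore a local maximum. This gives $2^k$ local maxima with distinct expected utilities.

\textbf{Discontinuities.} Let $t^*\in\mathcal T$ and $|\tau-2\eta t^*|\le\sigma$. By \eqref{eq:vertex}, an optimal $P$ has $J_\pi(P)/\nu\ge\bar Q_\tau-O(\sigma)$. Its associated point thus satisfies $Q_\tau(\bar y)\ge\bar Q_\tau-O(\sigma)$. By \eqref{eq:square},
\[
|t-t^*|\le O\big(\sqrt{\sigma/\eta}\big)+\frac\sigma{2\eta}\le\tfrac12\,4^{-k}.
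\]
With \eqref{eq:Ut}, this shows that $U(P)/\zeta-1\in B(t^*)$.

So the function $\tau\mapsto U(P^*_\pi)/\zeta-1$ takes values in the union of the disjoint intervals, and it lies in $B(t^*)$ for all $\tau$ near $2\eta t^*$. It must have a discontinuity strictly between any two consecutive points of $2\eta\mathcal T$. There are $2^k-1$ such pairs. \qed

\section{Proof of Proposition \ref{prop:dichotomy}}
\label{app:dichotomy}

If $G$ is convex, then $G(F)-U$ is convex and continuous. Since $1\le F\le|\A|$, regularity ensures that it can be evaluated in polynomial time and has a bound of polynomial length. The ellipsoid method applies.

Suppose that $G$ is not convex. Then $G''<0$ on some bounded open interval contained in $(1,\infty)$. For an integer $R\ge1$ and $p\in(0,1]$, let
\[
F_0:=p^{1/\alpha}+R^{1/\beta}(1-p)^{1/\alpha}.
\]
This equals $1$ at $p=1$ and $(R+1)^{1/\beta}$ at $p=1/(R+1)$. We can therefore fix $R$ and a rational $p<1$ such that $F_0$ lies in the interval. Put
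\[
\lambda:=p^{1/\alpha}G'(F_0),\qquad\widetilde G(x):=\frac{G\big(F_0+p^{1/\alpha}(x-1)\big)-G(F_0)}{\lambda}.
\]
The function $\widetilde G$ satisfies \eqref{eq:G}. By regularity, its constant $b$ and the number $\lambda$ can be computed to any accuracy in polynomial time.

Given a formula, take the decision problem that Appendix \ref{app:ignore} builds for $\widetilde G$, and enlarge it as follows.
\begin{itemize}
\item The old states share probability $p$ equally. There are $R$ new states, each with probability $(1-p)/R$.
\item An old action pays $(\lambda/p)\,u(a,\omega)$ in the old states and $-\Lambda$ in the new ones. The tolerance in \eqref{eq:payoffs} lets us make these payoffs rational.
\item Each new state has a new action, which pays zero in that state and $-\Lambda$ in all others.
\end{itemize}
Here $\Lambda$ is an integer larger than $B/\min_\omega\mu(\omega)$, where $B$ is the maximum of $G'$ on $[1,F_0+2]$.

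Call a strategy \textit{separating} if it never incurs the payoff $-\Lambda$. A separating strategy is determined by its restriction $\widetilde P$ to the old states. Evaluating $U(\widetilde P)$ and $F(\widetilde P)$ in the old problem, we have
\[
F(P)=F_0+p^{1/\alpha}\big(F(\widetilde P)-1\big),\qquad U(P)=\lambda\,U(\widetilde P).
\]
Hence
\begin{equation}
U(P)-G(F(P))=\lambda\big[U(\widetilde P)-\widetilde G(F(\widetilde P))\big]-G(F_0).
\label{eq:sep}
\end{equation}

We claim that every optimal $P$ is separating. By \eqref{eq:sep} its value is at least $-G(F_0)$, and no payoff exceeds $O(\sigma)$. So $G(F(P))\le G(F_0)+O(\sigma)$, which gives $F(P)\le F_0+1$ for small $\sigma$. Suppose that $P$ incurs $-\Lambda$ in a state $\omega$. Move a small probability $\varepsilon$ in that state to an action that pays zero there, namely $o$ or the new action of $\omega$. Expected utility rises by $\Lambda\mu(\omega)\varepsilon>B\varepsilon$. By the triangle inequality $F$ rises by at most $\varepsilon$, so the cost rises by at most $B\varepsilon$. This contradicts optimality.

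By \eqref{eq:gap} and \eqref{eq:sep}, the optimal value is $-G(F_0)$ if the formula is unsatisfiable, and at least $-G(F_0)+\frac34\lambda\nu\Delta$ if it is satisfiable. Computing it to polynomially many digits therefore decides satisfiability. \qed

\end{document}
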